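# Dynamic Pricing with Financial Milestones: A Short Proof of Near Optimality

Claude

*Autonomous unpublished manuscript*

Besbes and Maglaras (2012) showed that a seller who faces sales and revenue milestones, and does not know the demand curve, can follow a feedback pricing rule whose relative loss is $O((\log n)^2/\sqrt n)$ in a problem of scale $n$. We give a short, self-contained proof of their theorem for the same policy and review schedule. The assumptions are also theirs: smooth demand with strictly concave revenue, constrained capacity, targets that are feasible in the deterministic problem, and sufficiently large penalties. The argument rests on one inequality for the feedback signal, applied first at the posted price and then at the price where the signal vanishes. It gives explicit sufficient conditions on the tuning constants and sharpens the relative loss to $O(\sqrt{\log n}\,\log\log n/\sqrt n)$.

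*Key words*: revenue management; dynamic pricing; milestones; feedback; asymptotic analysis

## 1. Introduction

A seller who has promised a lender certain sales and revenues by certain dates has a natural way to set prices. She compares her recent pace with the pace that each promise now requires, and moves the price in proportion to the least favorable difference. Besbes and Maglaras (2012), henceforth BM, proved that this rule is asymptotically optimal. The rule is easier to state than to analyze. Pricing errors change the required pace, their effect grows as a deadline nears, and the most stringent target may change from one review to the next.

Must a proof follow prices, sales, and revenues together through these interactions? We show that it need not. The feedback signal satisfies a scalar recursive inequality of its own, which involves neither the optimal path nor the identity of the binding target. Once that recursion is summed, the triangle inequality bounds the distance to the optimal path.

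### 1.1. Main Results and Contributions

Our contribution is a simpler proof of Theorem 2 of BM. To our knowledge, theirs is the only earlier proof. It propagates simultaneous bounds on price, sales, and revenue, with exponential weights, on an event that controls three families of errors at every review. Its two lemmas are proved in an online companion.[^1] The present proof is simpler in three respects.

First, the joint estimates are replaced by two uses of one inequality, (B7) below. Neither use distinguishes sales targets from revenue targets.

Second, all randomness is collected in one variable, which is controlled by the fourth moment of a Poisson distribution.

Third, one tangent-line calculation gives the feasibility of the deterministic plan, its optimality, and the upper bound on the stochastic problem. It replaces the exchange arguments and the separate treatment of penalties in BM's Appendix A.

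No result of BM is assumed. Under their hypotheses and the tuning conditions (8), the proof also improves the logarithmic factor in their bound.

[^1]: This comparison is based on BM's Appendix B, including its account of the companion. We have not consulted the companion itself.

### 1.2. Literature Review

The model, policy, and review schedule are due to BM, as are the deterministic plan and the substance of Propositions 1 and 2. We keep their strategy of comparing the policy with that plan while confining prices to the elastic region. We also borrow their device of letting sales continue beyond the inventory. Their §4.2.1 explains why the price approaches a *fixed* target geometrically and why the review periods should grow as they do. Our addition is the treatment of the moving target.

Deterministic upper bounds for this type of pricing problem go back to Gallego and van Ryzin (1994), and Maglaras and Meissner (2006) study the deterministic solution in feedback form. With one inventory constraint, a demand error shifts the required rate by the error divided by the remaining time. This identity is standard in the analysis of re-solving with known demand; see Jasin (2014) and Wang and Wang (2021, §4.1). Inequality (B7) is a version of it that survives taking a minimum over targets with different deadlines.

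Related guarantees are available for other algorithms. Wang et al. (2014) obtain relative loss $O((\log n)^{4.5}/\sqrt n)$ with unknown demand and no milestones. Balseiro et al. (2023) analyze a bidding rule that follows the more conservative of two controllers. Hssaine et al. (2024) give a primal–dual algorithm for resource allocation with intermediate cumulative targets.

## 2. Model

We use the model of BM. A seller has $C\ge1$ units to sell during $[0,T]$. Customers arrive as a Poisson process of rate $\Lambda$ and have independent valuations with distribution $F$. Writing $\bar F=1-F$, a price $p\ge0$ generates sales at rate $\lambda(p)=\Lambda\bar F(p)$. Let $S(t)$ and $R(t)$ be cumulative sales and revenue, and put

$$X(t)=(S(t),R(t)),\qquad \mu(p)=(\lambda(p),\,p\lambda(p)).$$

Coordinates are indexed by $c\in\{1,2\}$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

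### 2.1. Financial Constraints

Let $0=\tau_0<\tau_1<\dots<\tau_m=T$. Milestone $\tau_i$ carries a sales target $\xi_i\in[0,C]$ and a revenue target $\zeta_i\ge0$. Shortfalls incur the total penalty

$$Z=\sum_{i=1}^m Z^{(i)},\qquad Z^{(i)}=\beta_{1,i}(\xi_i-S(\tau_i))^++\beta_{2,i}(\zeta_i-R(\tau_i))^+.$$

The feedback policy also aims to sell out at time $T$. The targets it tracks are therefore

$$\theta_i=(\xi_i,\zeta_i)\quad(i<m),\qquad \theta_m=(C,\zeta_m).$$

### 2.2. Objective

A policy is admissible if it is nonanticipating and $S(T)\le C$ almost surely. Let $J^*$ be the supremum of $\mathbb E[R(T)-Z]$ over admissible policies that may use $\Lambda$ and $F$. The following three assumptions are those of BM.

**Assumption 1.** *$F$ is supported in $[0,\bar p]$, where $0<\bar p<\infty$, and is continuously differentiable on that interval.*

Let $r(\lambda)=\lambda\bar F^{-1}(\lambda/\Lambda)$ be the revenue rate as a function of the sales rate. Let $p^*$ maximize $p\lambda(p)$, and put $\lambda^*=\lambda(p^*)$.

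**Assumption 2.** *The function $r$ is strictly concave on $[0,\Lambda]$. For some $\sigma>0$ and all $i$,*

$$C/T\le\lambda^*-\sigma,\qquad \xi_i/\tau_i\le\lambda^*-\sigma,\qquad \zeta_i/\tau_i\le r(\lambda^*)-\sigma.$$

**Assumption 3.** *There are positive constants with $\underline K\le F'\le\bar K$ on $[p^*,\bar p]$ and $r'(\lambda^*-\sigma/2)\ge\underline\kappa$.*

Put $\kappa=\min\{1,\underline\kappa\}$. On $[p^*,\bar p]$, the marginal revenue

$$r'(\lambda(p))=p-\bar F(p)/F'(p) \tag{1}$$

is continuous and strictly increasing, from $0$ to $\bar p$. Both coordinates of $\mu$ are thus strictly decreasing there, and $\mu(\bar p)=0$.

## 3. Analysis of a Related Deterministic Problem

Replacing demand by its mean and enforcing the targets gives a problem over rate paths $\gamma:[0,T]\to[0,\Lambda]$:

$$J^d=\max\Big\{\int_0^T r(\gamma):\ \int_0^T\gamma\le C,\ \ \int_0^{\tau_i}\gamma\ge\xi_i,\ \ \int_0^{\tau_i}r(\gamma)\ge\zeta_i\ \text{ for all } i\Big\}. \tag{2}$$

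We collect BM's two remaining hypotheses in one assumption. The first appears in their Theorem 2, and the second is in force from their §3.2 onward.

**Assumption 4.** *Problem (2) is feasible, and every $\beta_{1,i}$ and $\beta_{2,i}$ exceeds $\bar p/\kappa$.*

### 3.1. The Deterministic Plan

At each milestone, the plan posts the highest price that would meet all remaining targets if it were never changed. Formally, set $\tilde X(0)=0$. For $i=1,\dots,m$, let $\tilde p_i$ be the largest $p\in[p^*,\bar p]$ such that

$$\tilde X(\tau_{i-1})+(\tau_l-\tau_{i-1})\,\mu(p)\ge\theta_l,\qquad l=i,\dots,m, \tag{3}$$

and let $\tilde X=(\tilde S,\tilde R)$ grow at rate $\mu(\tilde p_i)$ on $[\tau_{i-1},\tau_i]$. Put $\tilde p_{m+1}=\bar p$ and $g_i=r'(\lambda(\tilde p_i))$.

**Proposition 1 (Structure).** *Under Assumptions 1–3, the following hold.*

*(i) The prices $\tilde p_i$ exist and are nondecreasing, and $\tilde X(\tau_i)\ge\theta_i$ for all $i$.*

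*(ii) If $\tilde p_i<\bar p$, some scalar inequality in (3) is tight at $\tilde p_i$. If $\tilde p_i<\tilde p_{i+1}$, then $\tilde X(\tau_i)$ and $\theta_i$ agree in at least one coordinate.*

*(iii) $\tilde p_1<\bar p$ and $\kappa\le g_1\le\dots\le g_m\le\bar p$.*

Let $m'$ be the last index with $\tilde p_{m'}<\bar p$. The path $\tilde X$ is constant after $\tau_{m'}$.

### 3.2. An Upper Bound for the Stochastic Problem

**Proposition 2 (Benchmark).** *Under Assumptions 1–4, $\tilde S(T)=C$ and $J^*\le\tilde R(T)=J^d$.*

Both propositions are proved in Appendix A.

## 4. The Limited Demand Model Information Setting

### 4.1. The Feedback Pricing Policy

The policy $\pi$ of BM divides each interval between milestones into $N$ review periods. Suppressing the index $i$, write their endpoints as $\tau_{i-1}=t_0<\dots<t_N=\tau_i$. Period $k$ has length $d_k=t_{k+1}-t_k$ and price $p_k$. The sales and revenue rates observed in it are

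$$\hat\mu_k=\big(X(t_{k+1})-X(t_k)\big)/d_k.$$

For $k+1<N$, the next price is

$$p_{k+1}=p_k+\alpha\min_{l\ge i,\ c\in\{1,2\}}\Big\{\hat\mu_{k,c}-\frac{\theta_{l,c}-X_c(t_{k+1})}{\tau_l-t_{k+1}}\Big\}. \tag{4}$$

This is BM's rule (20)–(25) in vector notation. The last price of one interval is the first price of the next. The initial price $p(0)$ satisfies $\lambda(p(0))\le\lambda^*-\sigma$, and selling stops when the inventory runs out. Prices are nonnegative, so zero is posted if (4) returns a negative number.[^2]

[^2]: BM leave this convention implicit; their bounds on the exceptional event use nonnegative revenue. We need it only for the same purpose.

### 4.2. Performance Analysis

The problem of scale $n\ge3$ is obtained by multiplying $C$, $T$, and all $\tau_i,\xi_i,\zeta_i$ by $n$. Demand and the penalty coefficients stay fixed. From now on these symbols denote the scaled quantities. The prices $\tilde p_i$ do not depend on $n$, so $J_n^d=nJ_1^d$, where $J_1^d>0$. We write $J_n^\pi$ for $\mathbb E[R(T)-Z]$ under $\pi$.

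**4.2.1. Intuition.** Consider the amount by which a target would be exceeded if the current price were kept until its deadline. Apart from sampling error, this projected surplus does not change while the price is held. The feedback signal is the smallest ratio of projected surplus to time remaining. Its magnitude, multiplied by the time to the *nearest* milestone, therefore cannot grow between reviews except through sampling error. Each price update then shrinks it by a fixed factor.

The same calculation shows that the price at which the signal vanishes moves only when the observed rates differ from the rates at that price. A small signal therefore keeps this price close to that of the deterministic plan. Appendix B makes both statements precise.

**4.2.2. Definition of the Review Periods.** We use BM's schedule (29)–(31), with the counts rounded up:

$$\bar k=\lceil\log_2\log n\rceil,\qquad j^*=\lceil C_{j^*}\log n\rceil,\qquad N=\bar kj^*+1. \tag{5}$$

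The lengths are $d_k=(\tau_i-\tau_{i-1})\delta_k/n$, where for each *stage* $s=1,\dots,\bar k$,

$$\delta_k=C_\delta C_\nu\, n^{1-2^{-s}}\quad\text{if }(s-1)j^*\le k<sj^*,\qquad\text{and}\qquad \delta_{N-1}=C_\delta\, n^{1-2^{-\bar k}}. \tag{6}$$

The factor $C_\delta$ depends on $n$ and is determined by $\sum_k\delta_k=n$. Finally, let

$$\underline L=\Lambda\underline K\kappa/2,\qquad \bar L=\Lambda\bar K\max\{1,\bar p\}. \tag{7}$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Fix an initial price with $\lambda(p(0))\le\lambda^*-\sigma$ and any constants satisfying*

$$0<\alpha\le1/\bar L,\qquad C_{j^*}\ge1/(\alpha\underline L),\qquad 0<C_\nu\le1. \tag{8}$$

*There is a constant $\mathscr C$, independent of $n$, such that the policy (4) with schedule (5)–(6) satisfies, for all $n\ge3$,*

$$0\le J_n^*-J_n^\pi\le J_n^d-J_n^\pi\le\mathscr C\sqrt{n\log n}\,\log\log n. \tag{9}$$

*In particular, $J_n^*>0$ for large $n$. For every $n\ge3$ at which the ratio is defined,*

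$$\frac{J_n^\pi}{J_n^*}\ \ge\ 1-\frac{\mathscr C\sqrt{\log n}\,\log\log n}{\sqrt n}\ \ge\ 1-\frac{\mathscr C(\log n)^2}{\sqrt n}. \tag{10}$$

The outer inequality in (10) is Theorem 2 of BM. Meeting (8) requires only an upper bound on $\bar L$ and a positive lower bound on $\underline L$. The theorem allows ties between targets and plans that sell out before $T$.

## Appendix A. Proofs

**Proof of Proposition 1.** (i) By Assumption 2, $p^*$ satisfies (3) for $i=1$. At $p=\tilde p_i$, the left side of (3) is unchanged when $\tau_{i-1}$ is replaced by any $t\in[\tau_{i-1},\tau_i]$. Hence $\tilde p_i$ is a candidate at step $i+1$, which gives existence and monotonicity. The case $l=i$ gives $\tilde X(\tau_i)\ge\theta_i$.

(ii) If $\tilde p_i<\bar p$ and no inequality were tight, the price could be raised. A tight inequality with $l>i$ persists at step $i+1$ and forces $\tilde p_{i+1}=\tilde p_i$, because $\mu$ is strictly decreasing. So if $\tilde p_i<\tilde p_{i+1}$, the tight inequality has $l=i$.

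(iii) Since $\mu(\bar p)=0$ and $C>0$, we have $\tilde p_1<\bar p$. By (ii) and Assumption 2, the rate $\lambda_1=\lambda(\tilde p_1)$ satisfies $\lambda_1\le\lambda^*-\sigma$ or $r(\lambda_1)\le r(\lambda^*)-\sigma$. If the former holds, $g_1\ge\underline\kappa$. Otherwise concavity gives $g_1\ge\sigma/(\lambda^*-\lambda_1)>1$. The remaining inequalities follow from (i) and the monotonicity of (1). □

**Proof of Proposition 2.** Let $X$ be generated by an admissible policy or by a feasible path of (2), and put $(x_i,y_i)=\tilde X(\tau_i)-\mathbb EX(\tau_i)$. Expected sales and revenue are the expected integrals of their rates. Since $r$ lies below its tangent at $\lambda(\tilde p_i)$,

$$y_i-y_{i-1}\ge g_i(x_i-x_{i-1}).$$

Let $v_i=x_i-y_i/g_i$. Then $v_1\le0$. For $i<m$, with $a=g_i/g_{i+1}\in(0,1]$,

$$v_{i+1}\le x_i-y_i/g_{i+1}=av_i+(1-a)x_i=v_i+(1-a)y_i/g_i.$$

Consequently,

$$v_{i+1}^+\le v_i^++(1-a)\min\{x_i^+,\ y_i^+/\kappa\}.$$

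If $a<1$, Proposition 1(ii) gives $\tilde S(\tau_i)=\xi_i$ or $\tilde R(\tau_i)=\zeta_i$. Then $x_i^+\le\mathbb E(\xi_i-S(\tau_i))^+$ or $y_i^+\le\mathbb E(\zeta_i-R(\tau_i))^+$. By Assumption 4, the last term of the display is therefore always at most $\mathbb EZ^{(i)}/\bar p$. Summing,

$$\bar p\,v_i^+\le\mathbb EZ,\qquad i=1,\dots,m. \tag{A1}$$

Because $\tilde S(T)\ge C\ge S(T)$, we have $x_m\ge0$. Thus

$$\mathbb ER(T)-\tilde R(T)=g_m(v_m-x_m)\le\bar p\,v_m^+\le\mathbb EZ,$$

so both $J^*$ and $J^d$ are at most $\tilde R(T)$.

It remains to show that $\tilde S(T)=\tilde S(\tau_{m'})$ is at most $C$, since the plan is then feasible for (2). By Proposition 1(ii), a target is tight at $\tau_{m'}$. If it is the sales target, we are done. If it is the revenue target, let $X$ come from a feasible path of (2). Then $y_{m'}\le0$, and $v_{m'}\le0$ by (A1). Hence $x_{m'}\le0$, that is, $\tilde S(\tau_{m'})\le S(\tau_{m'})\le C$. □

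## Appendix B. Proof of Theorem 1

### Overview

Lemma 1 sums a geometric series along the review schedule. Lemma 2 bounds the distance to the plan on every sample path, for as long as prices remain in a fixed interval. We then show that prices leave this interval only when the noise is unusually large, and take expectations.

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on the unscaled instance, $p(0)$, and the parameters in (8). Finitely many values of $n$ can be absorbed into $\mathscr C$, so we take $n$ large. Until the last paragraph we assume $p(0)\le\bar p$.

### Preliminaries

*Unlimited stock.* Let $X$ now denote the path obtained by running the policy, with the same customers, without stopping at the $C$th sale. The actual path agrees with $X$ up to that sale and is constant afterward. Put $D(t)=\|X(t)-\tilde X(t)\|$.

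*The price interval.* Define $\underline p\in(p^*,\bar p)$ by $r'(\lambda(\underline p))=\kappa/2$, and let $I=[\underline p,\bar p]$. Assumption 3 gives $p(0)\in I$. By Proposition 1(iii), $\tilde p_1,\dots,\tilde p_{m'}$ are interior points of $I$. On $I$, both coordinates of

$$\mu'(p)=-\Lambda F'(p)\,\big(1,\ r'(\lambda(p))\big)$$

lie in $[-\bar L,-\underline L]$. Outside $I$, redefine $\mu$ by continuing each coordinate affinely with slope $-\underline L$. This is only notation: the demand rate $\lambda$ and the policy are unchanged.

*The signal.* Fix an interval $[\tau_{i-1},\tau_i]$ with $i\le m'$. For $0\le k<N$ and $p\in\mathbb R$, put

$$h_k=\tau_i-t_k,\qquad \varepsilon_k=\|\hat\mu_k-\mu(p_k)\|,\qquad \Phi_k(p)=\min_{l\ge i,\ c}\frac{X_c(t_k)+(\tau_l-t_k)\mu_c(p)-\theta_{l,c}}{\tau_l-t_k}.$$

A minimum preserves bounds on difference quotients, so those of $\Phi_k$ lie in $[-\bar L,-\underline L]$. Hence $\Phi_k$ has a unique zero $q_k$, and

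$$\underline L\,|p-q_k|\le|\Phi_k(p)|. \tag{B1}$$

If $X$ is replaced by $\tilde X$ and $p=\tilde p_i$, the numerators become the slacks in (3). These are nonnegative and one of them is zero, by Proposition 1(ii). All denominators are at least $h_k$, so

$$h_k|\Phi_k(\tilde p_i)|\le D(t_k). \tag{B2}$$

The value returned by (4) can be written as

$$p_k+\alpha\Phi_{k+1}(p_k)+\alpha e_k,\qquad |e_k|\le\varepsilon_k. \tag{B3}$$

*The noise.* Let $z_k=\sqrt{d_k}\,|\hat\mu_{k,1}-\lambda(p_k)|$. If $p_k\in I$, then $\varepsilon_k\lesssim z_k/\sqrt{d_k}$. Let $W$ be one plus the sum of the $z_k$ over all $mN$ periods of the horizon. Given the past, the sales in period $k$ are Poisson with mean $d_k\lambda(p_k)\le d_k\Lambda$, so $\mathbb Ez_k^4\le3\Lambda^2+\Lambda/d_k$. We have $d_k\ge1$ by (B5) below, and Minkowski's inequality gives

$$\mathbb EW\le(\mathbb EW^4)^{1/4}\lesssim N\lesssim\log n\,\log\log n. \tag{B4}$$

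*The schedule.* Put $H=C_\delta n$, and count the last period as part of stage $\bar k$. The lengths $d_k$ are nondecreasing, and $d_k\asymp Hn^{-2^{-s}}$ in stage $s$. The $N$ numbers $\delta_k$ sum to $n$. All are at most $H$, and at least $j^*$ of them are at least $C_\nu H/e$. Also, $h_k$ is at least the length of the last and longest period. Therefore

$$n/N\le H\lesssim n/\log n,\qquad d_k\gtrsim\sqrt n/N,\qquad h_k\gtrsim n/N. \tag{B5}$$

Let $\rho=1-\alpha\underline L\in[1/2,1)$, and define

$$B_j=\sum_{k=j}^{N-1}\rho^{\,k-j}\,d_k\,\frac{h_j}{h_k}.$$

**Lemma 1.** *$B_0\lesssim\sqrt H$, and $d_j\le B_j\lesssim\sqrt{Hd_j}$ for $0\le j<N$.*

*Proof.* For $j\le k<N$ we claim that

$$h_j/h_k\le1+k-j,\qquad d_k\lesssim\sqrt{Hd_j}\;n^{(k-j)/j^*},\qquad d_k\lesssim\sqrt H\,n^{k/j^*}.$$

The first bound holds because $d_j,\dots,d_{k-1}\le d_k\le h_k$. If $k-j<j^*$ and $j$ is in stage $s$, then $k$ is in stage at most $s+1$, so $d_k\lesssim Hn^{-2^{-s-1}}\asymp\sqrt{Hd_j}$. If $k<j^*$, then $d_k\asymp H/\sqrt n\lesssim\sqrt H$. In the remaining cases the displayed power of $n$ is at least $n$, and $d_k\lesssim n$ suffices.

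Substitute these bounds into $B_j$. The resulting series $\sum_{w\ge0}(1+w)(\rho n^{1/j^*})^w$ is bounded uniformly in $n$, because (8) gives

$$\rho\, n^{1/j^*}\le(1-\alpha\underline L)e^{\alpha\underline L}<1.$$

The lower bound on $B_j$ is its first term. □

### Distance to the Deterministic Plan

**Lemma 2.** *Let $t\le\tau_{m'}$ be the end of a review period. If every price posted before $t$ lies in $I$, then $D(t)\lesssim\sqrt H\,W$.*

*Proof.* Work in one interval $[\tau_{i-1},\tau_i]$, and suppose that $p_0,\dots,p_M\in I$, where $M<N$. It suffices to prove that

$$D(t_{M+1})\lesssim A:=D(t_0)+\sqrt H\,W,$$

since $D(0)=0$ and this estimate is needed at most $m$ times. By Lemma 1,

$$\sum_{k\le M}d_k\varepsilon_k\le\sum_{k\le M}B_k\varepsilon_k\lesssim\sqrt H\,W. \tag{B6}$$

*Step 1. One inequality.* For $k<M$ and every real $p$,

$$h_{k+1}|\Phi_{k+1}(p)|\le h_k|\Phi_k(p)|+d_k\|\hat\mu_k-\mu(p)\|. \tag{B7}$$

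Indeed, $h_k\Phi_k(p)$ is the minimum of the numerators defining $\Phi_k(p)$, each multiplied by a weight $(\tau_i-t_k)/(\tau_l-t_k)\in(0,1]$. Pass from $k$ to $k+1$ first in the weights and then in the numerators. The weights stay positive and do not increase. Each term thus keeps its sign and does not grow in magnitude, and the same is then true of the minimum. Each numerator next changes by $d_k(\hat\mu_{k,c}-\mu_c(p))$, which moves the minimum by at most the last term of (B7).

*Step 2. Take $p=p_k$.* Put $u_k=|\Phi_k(p_k)|$. The difference quotients of $\alpha\Phi_{k+1}$ lie in $[-1,\rho-1]$. Hence (B3) gives $u_{k+1}\le\rho|\Phi_{k+1}(p_k)|+\varepsilon_k$. Combining this with (B7) and $h_k=h_{k+1}+d_k$ yields

$$h_{k+1}u_{k+1}\le\rho\,h_ku_k+h_k\varepsilon_k.$$

Therefore $h_ku_k\le\rho^kh_0u_0+\sum_{j<k}\rho^{k-1-j}h_j\varepsilon_j$. Multiply by $d_k/h_k$, sum over $k$, and use (B1):

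$$\underline L\sum_{k\le M}d_k|p_k-q_k|\le\sum_{k\le M}d_ku_k\le B_0u_0+\rho^{-1}\sum_{j<M}B_j\varepsilon_j\lesssim A. \tag{B8}$$

The last bound uses (B6), the estimate $B_0\lesssim\sqrt H\lesssim h_0$, and the inequality $u_0\le D(t_0)/h_0+\bar L\bar p$, which follows from (B2).

*Step 3. Take $p=q_k$.* The first term on the right of (B7) now vanishes, so (B1) gives

$$\underline L\,h_{k+1}|q_{k+1}-q_k|\le d_k\big(\varepsilon_k+\bar L|p_k-q_k|\big).$$

Also $\underline L\,h_0|q_0-\tilde p_i|\le D(t_0)$, by (B1) and (B2). The periods after period $k$ have total length $h_{k+1}$. The triangle inequality, (B6), and (B8) therefore give

$$\sum_{k\le M}d_k|q_k-\tilde p_i|\le h_0|q_0-\tilde p_i|+\sum_{k<M}h_{k+1}|q_{k+1}-q_k|\lesssim A. \tag{B9}$$

Finally, $X-\tilde X$ changes by $d_k(\hat\mu_k-\mu(\tilde p_i))$ in period $k$. By (B6), (B8), and (B9),

$$D(t_{M+1})\le D(t_0)+\sum_{k\le M}d_k\big(\varepsilon_k+\bar L|p_k-q_k|+\bar L|q_k-\tilde p_i|\big)\lesssim A.\qquad\square$$

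### Final Performance Analysis

Let $\mathscr A=\{W\le n^{1/5}\}$. By (B4) and Markov's inequality, $\mathbb P(\mathscr A^c)\lesssim N^4n^{-4/5}$.

*On $\mathscr A$, every price posted before $\tau_{m'}$ lies in $I$.* The initial price does, and prices do not change at milestones. Consider an update at $t_{k+1}$ in interval $i\le m'$, and suppose that all earlier prices lie in $I$. By Lemma 2, (B2), and (B5),

$$|\Phi_{k+1}(\tilde p_i)|\lesssim\sqrt H\,WN/n\lesssim Nn^{-3/10},\qquad \varepsilon_k\lesssim W/\sqrt{d_k}\lesssim N^{1/2}n^{-1/20}.$$

Both bounds tend to zero. Write $\Phi_{k+1}(p_k)=\Phi_{k+1}(\tilde p_i)-b(p_k-\tilde p_i)$ with $b\in[\underline L,\bar L]$. The value (B3) is then

$$(1-\alpha b)\,p_k+\alpha b\,\tilde p_i+o(1),$$

uniformly over reviews and over paths in $\mathscr A$. This convex combination of points of $I$ puts weight at least $\alpha\underline L$ on the fixed interior point $\tilde p_i$. Its distance from the endpoints of $I$ is thus bounded below by a positive constant. For large $n$ we obtain $p_{k+1}\in I$, and the claim follows by induction.

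*The loss.* On $\mathscr A$, Lemma 2 now gives $D(\tau_i)\lesssim\sqrt H\,W$ for $i\le m'$. Since $\tilde S\le C$ by Proposition 2, stopping at the $C$th sale removes at most $D(\tau_i)$ sales by time $\tau_i$. Each is worth at most $\bar p$. Actual sales and revenue at $\tau_i$ therefore fall short of $\tilde X(\tau_i)$ by $O(\sqrt H\,W)$. The same holds for $i>m'$, because $\tilde X$ is constant after $\tau_{m'}$ and the actual path is nondecreasing.

The plan meets every target and earns $J_n^d$. Hence the lost revenue plus the penalties is $O(\sqrt H\,W)$ on $\mathscr A$. On $\mathscr A^c$ it is $O(n)$, since sales and revenue are nonnegative. By (B4) and (B5),

$$J_n^d-J_n^\pi\lesssim\sqrt H\,\mathbb EW+n\,\mathbb P(\mathscr A^c)\lesssim N\sqrt{n/\log n}+N^4n^{1/5}\lesssim\sqrt{n\log n}\,\log\log n.$$

Together with $J_n^\pi\le J_n^*\le J_n^d$, this proves (9). It also shows that $J_n^*/n\to J_1^d>0$, and (10) follows.

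*An initial price above $\bar p$.* BM's condition on $p(0)$ formally permits this case. Until the price first falls to $\bar p$ or below, nothing is sold and (4) adds $\alpha\Phi_{k+1}(\bar p)$. For bounded $k$ we have $D(t_{k+1})\lesssim t_{k+1}\lesssim\sqrt H$. By (B2), each such update lowers the price by $\alpha b(\bar p-\tilde p_1)+o(1)$ for some $b\in[\underline L,\bar L]$. After a bounded number $k_0$ of updates, the price therefore lands in $[\tilde p_1-o(1),\bar p]\subset I$. Since $D(t_{k_0})\lesssim\sqrt H$ and $B_{k_0}\le\rho^{-k_0}B_0\lesssim\sqrt H$, the preceding proof applies with the first interval starting at $t_{k_0}$. □
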